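# The distance travelled by agents solving convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time algorithm of Lu, Jing and Wang, $n$ agents moving in $\mathbb R^m$ combine consensus, projection and subgradient terms to reach a common feasible point. This paper asks how far one agent can be made to travel as the network grows. Known length bounds for convex gradient flows give an estimate that is at least exponential in $n$. We prove that, on every fixed undirected graph, no agent travels farther than $C_mR\ln n$, where $R$ is the largest initial distance to a solution. The constant depends on $m$ alone, and not on the weights, the gain or the constraints. The order $\ln n$ is attained on the unweighted path. On directed or switching graphs the distance can be linear in $n$.

**Index Terms.** Multi-agent systems; Convex feasibility; Path length; Self-contracted curves; Heat kernel.

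## I. Introduction

In a distributed convex feasibility problem (CFP), each agent knows one convex constraint, and the group must agree on a point satisfying all of them. Projection-based consensus algorithms for this task were developed in discrete time in [2] and in continuous time in [3]. Lu, Jing and Wang [1] added a subgradient term with a constant gain, which allows convex inequalities to be treated as well. A convex-analytic framework for such flows on undirected graphs is given in [4].

These works establish convergence. The agents in [1] are integrators $\dot x_i=u_i$, so convergence has a physical cost $\int_0^\infty\|u_i\|dt$, the distance travelled by agent $i$. Every constraint in the network eventually pulls on this agent, each on its own time scale. It is therefore natural to ask how the cost grows with the number of agents.

The closest results concern gradient flows. Manselli and Pucci [5] proved that a bounded steepest descent curve of a convex function on $\mathbb R^d$ has finite length. Extensions to self-contracted and related curves are in [6]–[8], while the property fails for the Nesterov flow [9]. Gupta, Balakrishnan and Ramdas [10] bound the ratio of length to initial distance by $2^{O(d\log d)}$ in general, and by $O(\sqrt d)$ for quadratic or separable functions. On an undirected graph, the algorithm of [1] is a gradient flow in dimension $d=nm$ that is neither quadratic nor separable, so these results give $2^{O(nm\log(nm))}$. We know of no earlier bound that is uniform in the constraints and subexponential in $n$. For averaging without constraints, total motion has been studied through the $s$-energy [11], with bounds that depend on the smallest weight.

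In this paper, the network is viewed from one fixed agent. We attach to this agent an effective mass $M(t)$, which grows from $1$ to $n$ and is therefore almost constant on all but $O(\ln n)$ dyadic time scales. Where $M$ is almost constant, the agent follows the gradient flow of a single convex function on $\mathbb R^m$, up to summable errors. The remaining scales are controlled by the entropy of the heat kernel.

Several tools are borrowed. The mean-width potential is from [5], [6], and energies weighted by a heat kernel go back to [12]. Entropy dissipation is used to control gradients on graphs in [13], and in [14] to sharpen the localization theorem of [15]. The elimination of the other agents is a nonlinear Kron reduction [16], and our comparison argument follows Bénilan's method of integral solutions [17]. The contributions are as follows.

(1) Every agent travels at most $C_mR\ln n$, for arbitrary symmetric weights, gain and convex constraints. No smoothness, error bound or constraint qualification is assumed.

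(2) If the positive weights have ratio at most $\kappa$, the bound becomes $(C_m+C\ln(n\kappa))R$ with an absolute constant $C$.

(3) The order $\ln n$ is optimal. Neither symmetry nor time invariance of the graph can be dropped.

Section II introduces the graph quantities and the problem. Section III treats the centralized flow, and Section IV proves the main results. Section V specializes them to linear inequalities. Section VI gives the lower bounds, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|x\|_X$ is the distance from $x$ to $X$, and $g^+=\max(g,0)$. The closed unit ball of $\mathbb R^m$ is $\mathbb B$. The all-ones vector is $\mathbf 1$, and $e_o$ is a coordinate vector. Vector inequalities are entrywise. The letter $C$ denotes absolute constants, which may change from line to line.

## II. Preliminary and problem formulation

### A. Graph theory

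Except in Section VI, the graph is fixed, undirected and connected, with $n\ge2$ nodes and weights $a_{jk}=a_{kj}\ge0$. Its Laplacian acts on scalar or vector families $\xi=(\xi_j)$ by $(L\xi)_j=\sum_ka_{jk}(\xi_j-\xi_k)$.

For a pair $j<k$, write $D\xi=\xi_j-\xi_k$ and $\bar\xi=(\xi_j+\xi_k)/2$. The symbol $\sum_{\mathcal E}$ stands for the weighted sum $\sum_{j<k}a_{jk}$. For node weights $\omega\ge0$, put
$$\langle\xi,\zeta\rangle_\omega=\sum_j\omega_j\langle\xi_j,\zeta_j\rangle,\qquad \|\xi\|_\omega^2=\langle\xi,\xi\rangle_\omega,\qquad Q_\omega(\xi)=\sum_{\mathcal E}\bar\omega\|D\xi\|^2.$$
The subscript is omitted when $\omega=\mathbf 1$. The product rule $D(\omega\zeta)=\bar\omega D\zeta+\bar\zeta D\omega$ gives
$$\langle L\xi,\zeta\rangle_\omega=\sum_{\mathcal E}\bar\omega\langle D\xi,D\zeta\rangle+\sum_{\mathcal E}D\omega\,\langle D\xi,\bar\zeta\rangle,\tag{1}$$
$$\langle L\xi,\xi\rangle_\omega=Q_\omega(\xi)+\tfrac12\sum_j(L\omega)_j\|\xi_j\|^2.\tag{2}$$

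The matrix $e^{-tL}$ is symmetric and stochastic. Hence a *subsolution*, meaning a scalar family with $\dot\varphi\le-L\varphi$, satisfies $\varphi(t)\le e^{-(t-s)L}\varphi(s)$ for $t\ge s$.

Fix a node $o$. For $T>0$, define
$$\mu(t)=e^{-tL}e_o,\qquad \omega(T)=(I+TL)^{-2}e_o=\int_0^\infty\frac t{T^2}e^{-t/T}\mu(t)\,dt,$$
$$J(\omega)=\sum_{\mathcal E}\frac{(D\omega)^2}{\bar\omega},\qquad \iota(T)=TJ(\omega(T)).$$

**Lemma 1.** The vector $\omega=\omega(T)$ is a positive probability vector with $TL\omega\ge-\omega$ and $\int_{T/4}^{4T}\mu(t)dt\le CT\omega$. Moreover,
$$\sum_{k\in\mathbb Z}\iota(2^k)\le C\ln n.\tag{3}$$

*Proof.* The first claims follow from the integral formula and from $(I+TL)\omega=(I+TL)^{-1}e_o\ge0$.

The entropy $S=-\sum_j\mu_j\ln\mu_j$ lies in $[0,\ln n]$. Since the logarithmic mean is at most the arithmetic mean, $\dot S=\sum_{\mathcal E}D\mu\,D\ln\mu\ge J(\mu)$. Thus $\int_0^\infty J(\mu(t))dt\le\ln n$. The function $J$ is convex, so
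$$\iota(T)\le\int_0^\infty\frac tTe^{-t/T}J(\mu(t))\,dt.$$
Sum over $T=2^k$, using $\sup_{t>0}\sum_kt2^{-k}\exp(-t2^{-k})<\infty$. ∎

Let $L_o$ be $L$ with row and column $o$ deleted, and let $b=(a_{jo})_{j\ne o}=L_o\mathbf 1$. The matrix $L_o$ is positive definite, and $e^{-tL_o}$ is entrywise nonnegative. Define the *effective mass* by
$$M(t)=n-\mathbf 1^\top e^{-tL_o}\mathbf 1.$$
If one random walker starts at each node, $M(t)$ is the expected number that have visited $o$ by time $t$. We have
$$M'(t)=b^\top e^{-tL_o}\mathbf 1\ge0,\qquad M''(t)=-b^\top e^{-tL_o}b\le0.\tag{4}$$
Thus $M$ is nondecreasing and concave, with $M(0)=1$ and $M\le n$.

Finally, define $h=h(T)$ and $H(T)$ by
$$h_o=1,\qquad (h_j)_{j\ne o}=\int_0^\infty e^{-t/T}e^{-tL_o}b\,dt,\qquad H(T)=\sum_jh_j.$$

**Lemma 2.**

(a) $0\le h\le\mathbf 1$, $(I+TL)h=H(T)e_o$, and $M(T)/3\le H(T)\le M(T)$.

(b) For all $r>0$ and all $\xi$,
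$$H(r)\|\xi_o\|^2\le\|\xi\|^2+rQ(\xi).\tag{5}$$

(c) If $r\le T/64$ and $M(T)\le2M(r)$, then $H(T)\le6H(r)$ and $h(T)\le7H(T)\omega(T)$.

*Proof.* (a) The bound on $h$ follows from $\int_0^\infty e^{-tL_o}b\,dt=\mathbf 1$. By construction, $(I+TL)h$ vanishes off $o$, and its entries sum to $H(T)$. Also,
$$H(T)=1+\int_0^\infty e^{-t/T}M'(t)dt=\frac1T\int_0^\infty e^{-t/T}M(t)dt.$$
This is at most $M(T)$ by concavity, and at least $M(T)/e$ by monotonicity.

(b) Apply the Cauchy–Schwarz inequality for the form $I+rL$ to $h(r)$ and each coordinate of $\xi$.

(c) The first claim follows from (a). Write $h,H,\omega$ for the quantities at $T$. Since $\|h\|^2+TQ(h)=H$, inequality (5) gives
$$\|h\|^2\ge H(r)-\frac rTH\ge\frac H7.$$
Therefore $\omega_o=\|(I+TL)^{-1}e_o\|^2=\|h\|^2/H^2\ge1/(7H)$. The vector $\omega-\omega_oh$ vanishes at $o$, and $(I+TL)(\omega-\omega_oh)\ge0$ off $o$. As $(I+TL_o)^{-1}$ is entrywise nonnegative, $\omega\ge\omega_oh$. ∎

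### B. Convex analysis

We use two standard facts about a proper closed convex function $f$; see [18].

First, if $f(x(0))<\infty$, then $\dot x\in-\partial f(x)$ has a unique locally absolutely continuous solution, and $\dot x$ is square integrable on bounded intervals. The distance between two solutions is nonincreasing.

Second, for $\beta>0$, the Moreau envelope $f^\beta(x)=\min_z\{f(z)+\|x-z\|^2/(2\beta)\}$ is convex and has a Lipschitz gradient, which satisfies $\nabla f^\beta(x)\in\partial f(x-\beta\nabla f^\beta(x))$.

### C. Problem formulation

Agent $i$ knows a convex function $g_i:\mathbb R^m\to\mathbb R$ and a closed convex set $X_i$. The CFP asks for a point of $\bigcap_iX_i$ at which every $g_i$ is nonpositive. The algorithm of [1] is
$$\dot x_i=u_i=\sum_ja_{ij}(x_j-x_i)-\tau\big(x_i-P_{X_i}(x_i)+\nabla g_i^+(x_i)\big),\tag{6}$$
where $\tau>0$, $P_{X_i}$ is the projection, and $\nabla g_i^+$ is a subgradient. Every solution of (6) solves
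$$\dot x_i=u_i\in-(Lx)_i-\partial f_i(x_i)\tag{7}$$
with $f_i=\tau(\frac12\|\cdot\|_{X_i}^2+g_i^+)$. We study (7) under the following assumption, which holds for (6) whenever $x^*$ solves the CFP.

**Assumption 1.** Each $f_i:\mathbb R^m\to[0,\infty]$ is closed and convex, with $f_i(x_i(0))<\infty$. There is a point $x^*$ with $f_i(x^*)=0$ for all $i$.

The objective is to compare
$$\ell_i=\int_0^\infty\|u_i(t)\|\,dt\qquad\text{with}\qquad R=\max_j\|x_j(0)-x^*\|.$$
The dimension will enter only through
$$K=\big(1+4\sqrt{m+1}\big)^{m+1}.$$

## III. The distance travelled in the centralized case

The following lemma is the estimate of [5], [6], expressed through a Lipschitz potential. The proof is included because this form is needed below.

**Lemma 3.** Let $F:\mathbb R^m\to\mathbb R$ be convex and differentiable, with a minimum at $0$. Then $\mathbb B$ is invariant under $\dot z=-\nabla F(z)$. There is a $1$-Lipschitz function $W:\mathbb B\to[0,1]$ such that every solution in $\mathbb B$ satisfies
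$$\int_{t_1}^{t_2}\|\dot z\|\,dt\le K\big(W(z(t_1))-W(z(t_2))\big).\tag{8}$$

*Proof.* Invariance holds because $0$ is a stationary solution. Let $z(t;p)$ be the solution starting at $p$, and put
$$W(p)=\int\sup_{t\ge0}\langle\theta,z(t;p)\rangle\,d\theta,$$
where $d\theta$ is the uniform probability measure on the unit sphere. Then $0\le W\le1$, and $W$ is $1$-Lipschitz because the flow is nonexpansive.

For $t\le s$, convexity gives $\frac d{dt}\frac12\|z(t)-z(s)\|^2\le F(z(s))-F(z(t))\le0$. Hence
$$\|z(t)-z(s)\|\le\|z(t_1)-z(s)\|\qquad(t_1\le t\le s).\tag{9}$$
Suppose $z(t_2)\neq z(t_1)$. By (9), the unit vectors pointing from $z(t_1)$ to later points have pairwise nonnegative inner products. By Carathéodory's theorem, their convex hull is at distance at least $\alpha=(m+1)^{-1/2}$ from $0$. So some unit vector $\theta_0$ has inner product at most $-\alpha$ with all of them.

If $\|\theta-\theta_0\|\le\alpha/2$ and $s\ge t_2$, then
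$$\langle\theta,z(s)-z(t_1)\rangle\le-\frac\alpha2\|z(s)-z(t_1)\|\le-\frac\alpha4\|z(t_2)-z(t_1)\|,$$
where the last step uses (9) and the triangle inequality. This cap of directions has measure at least $(1+4/\alpha)^{-m}$, by the volume bound for an $\alpha/2$-net. In all other directions, the supremum in $W$ does not increase from $t_1$ to $t_2$. Thus $\|z(t_2)-z(t_1)\|\le K(W(z(t_1))-W(z(t_2)))$. Summing over partitions gives (8). ∎

## IV. The distance travelled in the distributed case

We first reduce to a normalized smooth system. If $R=0$, nothing moves. Otherwise, replace $x_j$ by $(x_j-x^*)/R$ and $f_j$ by $R^{-2}f_j(x^*+R\,\cdot)$, so that $x^*=0$ and $R=1$.

Next, replace each $f_j$ by $f_j^\beta$, which is still nonnegative and vanishes at $0$. Let $x^\beta$ be the resulting solution with the same initial state. Put $q=-\dot x-Lx$ and $q_j^\beta=\nabla f_j^\beta(x_j^\beta)$. Monotonicity gives
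$$\frac d{dt}\frac12\|x-x^\beta\|^2\le\beta\langle q-q^\beta,q^\beta\rangle\le\frac\beta4\|q\|^2.$$
So $x^\beta\to x$ uniformly on bounded intervals as $\beta\to0$, and length is lower semicontinuous under this convergence.

It therefore suffices to prove the length bounds when $x^*=0$, $R=1$ and every $\nabla f_j$ is Lipschitz. This is assumed in the three propositions below. Then $u=\dot x$ is locally Lipschitz, and monotonicity of $\nabla f_j$ gives
$$\langle\dot u_j,u_j\rangle\le-\langle(Lu)_j,u_j\rangle\quad\text{a.e.}\tag{10}$$
Consequently $(\|u_j\|^2)_j$ is a subsolution. So is $(\|x_j\|^2)_j$, and hence all states stay in $\mathbb B$. We fix an agent $o$ and write $y=x_o$.

### A. Estimates on one time scale

**Proposition 1.** For every $T>0$, with $\omega=\omega(T)$ and $\iota=\iota(T)$,
$$\int_{T/8}^{4T}\big(T\|u\|_\omega^2+T^2Q_\omega(u)\big)dt\le C(1+\iota),\tag{11}$$
$$T\int_{T/2}^{4T}\|\dot y\|^2dt\le C(1+\iota).\tag{12}$$

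*Proof.* Rescaling time replaces $(L,f_j)$ by $(TL,Tf_j)$, so we may take $T=1$. Put
$$E_\omega=\tfrac12Q_\omega(x)+\sum_j\omega_jf_j(x_j),\qquad V=\tfrac12\sum_j(L\omega)_j\|x_j\|^2=\sum_{\mathcal E}D\omega\,\langle Dx,\bar x\rangle.$$
The entries of $L\omega$ sum to zero and $L\omega\ge-\omega$, so $|V|\le1$. By (2) and $\langle\nabla f_j(x_j),x_j\rangle\ge f_j(x_j)$,
$$\frac d{dt}\frac12\|x\|_\omega^2\le-E_\omega+\frac12.$$
Hence $\int_0^5E_\omega dt\le3$.

Let $\chi(t)=\min(t,5-t)$ and $Z=\int_0^5\chi\|u\|_\omega^2dt$. By (2) and (10),
$$\frac d{dt}\frac12\|u\|_\omega^2\le-Q_\omega(u)+\frac12\|u\|_\omega^2.$$
Multiplying by $\chi^2$ and integrating gives
$$\int_0^5\chi^2Q_\omega(u)\,dt\le\int_0^5\big(\chi\chi'+\tfrac12\chi^2\big)\|u\|_\omega^2\,dt\le3Z.\tag{13}$$

Now pair (7) with $u$ and use (1):
$$\|u\|_\omega^2=-\dot E_\omega-\sum_{\mathcal E}D\omega\,\langle Dx,\bar u\rangle=-\frac d{dt}(E_\omega+V)+\sum_{\mathcal E}D\omega\,\langle Du,\bar x\rangle.$$
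Since $\|\bar x\|\le1$, the last sum is at most $\sqrt{\iota\,Q_\omega(u)}$. Multiply by $\chi$, integrate, and use (13). This yields $Z\le8+\sqrt{15\iota Z}$, so $Z\le16+15\iota$. As $\chi\ge1/8$ on $[1/8,4]$, (11) follows.

Because $(\|u_j\|^2)_j$ is a subsolution, $\|\dot y(t)\|^2\le\|u(s)\|_{\mu(t-s)}^2$ for $s\le t$. For $s\in[1/8,1/4]$, Lemma 1 therefore gives
$$\int_{1/2}^4\|\dot y\|^2dt\le C\|u(s)\|_\omega^2.$$
Averaging over $s$ proves (12). ∎

The next result shows that, where $M$ varies slowly, an inscribed polygon captures almost all of the length of $y$.

**Proposition 2.** Let $p\ge2$ be an integer, let $r=8^{-p}T$, and suppose $M(T)\le2M(r)$. With $t_l=T(1+l2^{-p})$,
$$\int_T^{2T}\|\dot y\|\,dt\le\sum_{l=0}^{2^p-1}\|y(t_{l+1})-y(t_l)\|+C2^{-p/2}\sqrt{1+\iota(T)}.$$

*Proof.* Take $T=1$, and write $\rho=2^{-p}$, $h=h(1)$, $H=H(1)$ and $\iota=\iota(1)$. Define a seminorm by
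$$N(\xi)^2=\sum_{\mathcal E}\big(\bar h^2\|D\xi\|^2+(Dh)^2\|\bar\xi\|^2\big).$$
We have $\overline{h^2}\le2\bar h^2$ and $D(h^2)=2\bar hDh$. Thus (1) and the product rule give
$$|\langle L\xi,\zeta\rangle_{h^2}|\le4N(\xi)N(\zeta),\qquad Q(h\xi)\le2N(\xi)^2.\tag{14}$$

Expanding the squares and using Lemma 2(a), we also obtain
$$Q(h\xi)=\sum_{\mathcal E}h_jh_k\|D\xi\|^2+\sum_jh_j(Lh)_j\|\xi_j\|^2\le Q_h(\xi)+H\|\xi_o\|^2.$$
Since $\bar\xi Dh=D(h\xi)-\bar hD\xi$, it follows that $N(\xi)^2\le5Q_h(\xi)+2H\|\xi_o\|^2$. Lemma 2(c) and Proposition 1 now imply
$$\int_{1/2}^4\big(\|u\|_{h^2}^2+N(u)^2\big)dt\le CH(1+\iota).\tag{15}$$

Write $\Delta_s\xi(t)=\xi(t+s)-\xi(t)$. For each $j$, convexity gives
$$\begin{aligned}
&\int_0^\rho\big\langle\nabla f_j(x_j(t+s))-\nabla f_j(x_j(t)),\,u_j(t+s)\big\rangle ds\\
&\qquad=f_j(x_j(t+\rho))-f_j(x_j(t))-\langle\nabla f_j(x_j(t)),\Delta_\rho x_j(t)\rangle\ge0.
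\end{aligned}$$
Substitute $\nabla f_j(x_j)=-u_j-(Lx)_j$ and sum with weights $h_j^2$. Using (14) and $N(\Delta_sx(t))\le\int_0^\rho N(u(t+s'))ds'$, we get
$$\begin{aligned}
\frac12\int_0^\rho\Big(\|\Delta_su\|_{h^2}^2+\Delta_s\big(\|u\|_{h^2}^2\big)\Big)ds
&\le-\int_0^\rho\langle L\Delta_sx(t),u(t+s)\rangle_{h^2}ds\\
&\le4\rho\int_0^\rho N(u(t+s))^2ds.
\end{aligned}$$

Integrate in $t$ against a $2$-Lipschitz function $0\le\chi\le1$ that equals $1$ on $[1,2]$ and is supported in $[1/2,3]$. Moving the shift onto $\chi$ shows that
$$\Big|\int\chi\,\Delta_s\big(\|u\|_{h^2}^2\big)dt\Big|\le2s\int_{1/2}^4\|u\|_{h^2}^2dt.$$
By (15), therefore,
$$\int_0^\rho\!\!\int_1^2\|\Delta_su\|_{h^2}^2\,dt\,ds\le C\rho^2H(1+\iota).$$

Apply (5) to $\xi=h\Delta_su$. Together with (14) and Lemma 2(c), it gives
$$\frac H6\|\Delta_s\dot y\|^2\le\|\Delta_su\|_{h^2}^2+2rN(\Delta_su)^2.$$
Since $r\le\rho$, another use of (15) yields
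$$\frac1\rho\int_0^\rho\!\!\int_1^2\|\Delta_s\dot y\|^2\,dt\,ds\le C\rho(1+\iota).\tag{16}$$

Finally, comparing $\dot y$ with its mean on $[t_l,t_{l+1}]$ gives
$$\int_{t_l}^{t_{l+1}}\|\dot y\|\,dt\le\|y(t_{l+1})-y(t_l)\|+\frac2\rho\int_0^\rho\!\!\int_{t_l}^{t_{l+1}}\|\Delta_s\dot y\|\,dt\,ds.$$
Sum over $l$, and apply the Cauchy–Schwarz inequality and (16). ∎

### B. Comparison with a centralized flow

Eliminate the other agents by setting
$$F(z)=\min_{\xi:\ \xi_o=z}\Big\{\tfrac12Q(\xi)+\sum_jf_j(\xi_j)\Big\}.$$
The minimizer $\Xi=\Xi(z)$ is unique because $L_o$ is positive definite. If $z\in\mathbb B$, then every $\Xi_j$ lies in $\mathbb B$, since projecting all components onto $\mathbb B$ does not increase the objective.

The function $F$ is convex and nonnegative, with $F(0)=0$. A vector is a subgradient of $F$ at $z$ exactly when its extension by zeros off $o$ is the gradient of the objective at $\Xi$. So $F$ is differentiable, and
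$$(L\Xi)_j+\nabla f_j(\Xi_j)=\begin{cases}\nabla F(z),&j=o,\\0,&j\ne o.\end{cases}\tag{17}$$
Let $W$ be the potential given by Lemma 3 for this $F$.

**Proposition 3.** Let $0<2r\le t_1<t_2$. Suppose $\varepsilon>0$ and $\|y(t-s)-y(t)\|\le\varepsilon$ for all $t\in[t_1,t_2]$ and $s\in[0,r]$. Then
$$\|y(t_2)-y(t_1)\|\le2K\big(W(y(t_1))-W(y(t_2))\big)+3K\int_{t_1}^{t_2}\Theta_r(t)\,dt+15K^2\varepsilon,$$
where
$$\Theta_r(t)=\frac1{M(r)}\Big(2M'(t/2)+\int_r^{t/2}M'(s)\|\dot y(t-s)\|\,ds\Big).$$

*Proof.* Put $\gamma=3K\varepsilon$ and $\psi(w)=\sqrt{\|w\|^2+\gamma^2}-\gamma$. This function is convex and $1$-Lipschitz, and $\|w\|-\gamma\le\psi(w)\le\|w\|$. Its gradient is $\gamma^{-1}$-Lipschitz and is a positive multiple of $w$.

Fix $z\in\mathbb B$, and let $\varphi_j(t)=\psi(x_j(t)-\Xi_j(z))\in[0,2]$. Combine (7) with (17). Convexity of $\psi$ and monotonicity of $\nabla f_j$ give
$$\dot\varphi_j\le-(L\varphi)_j\quad(j\ne o),\qquad \dot\varphi_o\le-(L\varphi)_o-\langle\nabla F(z),\nabla\psi(y-z)\rangle.\tag{18}$$

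For $\hat\varphi=(\varphi_j)_{j\ne o}$, the first inequality reads $\frac d{dt}\hat\varphi\le-L_o\hat\varphi+b\varphi_o$. Integrating it from $t/2$ to $t$ gives
$$\hat\varphi(t)\le2e^{-tL_o/2}\mathbf 1+\int_0^{t/2}e^{-sL_o}b\,\varphi_o(t-s)\,ds.$$
Multiply by $b^\top$, use (4), and integrate by parts. Dropping the nonpositive term $-M'(t/2)\varphi_o(t/2)$, we obtain
$$b^\top\hat\varphi(t)\le2M'(t/2)+M'(0)\varphi_o(t)-\int_0^{t/2}M'(s)\dot\varphi_o(t-s)\,ds.$$
Insert this into (18), noting that $-(L\varphi)_o=b^\top\hat\varphi-M'(0)\varphi_o$. For $s>r$, use $|\dot\varphi_o|\le\|\dot y\|$.

To state the outcome, let $\nu=(\delta_0+M'(s)ds)/M(r)$, which is a probability measure on $[0,r]$. For all $t\ge2r$ and all $z\in\mathbb B$, we have shown that
$$\int\langle\nabla\psi(y(t-s)-z),\dot y(t-s)\rangle\,d\nu(s)+\frac{\langle\nabla F(z),\nabla\psi(y(t)-z)\rangle}{M(r)}\le\Theta_r(t).\tag{19}$$

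Now let $z(t)$ solve $M(r)\dot z=-\nabla F(z)$ with $z(t_1)=y(t_1)$. Let $\Lambda$ be its length on $[t_1,t_2]$, and put
$$G(t)=\int\psi(y(t-s)-z(t))\,d\nu(s).$$
Then $G(t_1)\le\varepsilon$. Applying (19) at $z=z(t)$ gives
$$\dot G\le\Theta_r+\int\langle\nabla\psi(y(t)-z)-\nabla\psi(y(t-s)-z),\dot z\rangle\,d\nu(s)\le\Theta_r+\frac{\|\dot z\|}{3K}.$$
Consequently $d=\|y(t_2)-z(t_2)\|$ satisfies
$$d\le G(t_2)+\gamma+\varepsilon\le5K\varepsilon+\int_{t_1}^{t_2}\Theta_r\,dt+\frac\Lambda{3K}.$$

Lemma 3 gives $\Lambda\le K(W(y(t_1))-W(y(t_2))+d)$. Hence
$$\|y(t_2)-y(t_1)\|\le\Lambda+d\le2K\big(W(y(t_1))-W(y(t_2))\big)+3Kd-\Lambda.$$
Substituting the bound for $d$ cancels $\Lambda$ and proves the claim. ∎

### C. Length bounds under the fixed undirected graph

**Theorem 1.** Under Assumption 1, if the fixed graph is undirected and connected, every solution of (7), and in particular of (6), satisfies
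$$\max_i\ell_i\le\big(4K+CK^3\ln n\big)R.$$

*Proof.* We work with the normalized smooth system. Put $\eta=1/(12K)$. For $k\in\mathbb Z$, define
$$\lambda_k=\int_{2^k}^{2^{k+1}}\|\dot y\|\,dt,\qquad W_k=W(y(2^k)),\qquad\iota_k=\iota(2^k),$$
$$p_k=\sup\{p\in\mathbb Z_{\ge0}:\ M(2^k)\le(1+\eta)M(2^{k-3p})\}\in[0,\infty].$$
We claim that, for every $k$,
$$\lambda_k\le2K(W_k-W_{k+1})+\frac{\lambda_{k-1}+\lambda_k}4+24K\ln\frac{M(2^k)}{M(2^{k-1})}+CK^22^{-p_k/2}\sqrt{1+\iota_k}.\tag{20}$$

By (12),
$$\lambda_k\le C\sqrt{1+\iota_k}.\tag{21}$$
As $0\le W\le1$, this proves (20) when $p_k\le1$.

Otherwise, take an integer $2\le p\le p_k$, and set $T=2^k$ and $r=8^{-p}T$. By (12), the hypothesis of Proposition 3 holds on $[T,2T]$ with $\varepsilon=C8^{-p/2}\sqrt{1+\iota_k}$. Apply that proposition to the $2^p$ sides of the polygon in Proposition 2. The potential terms telescope, and we obtain
$$\lambda_k\le2K(W_k-W_{k+1})+3K\int_T^{2T}\Theta_r\,dt+CK^22^{-p/2}\sqrt{1+\iota_k}.$$
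Since $M(T)\le(1+\eta)M(r)$,
$$\begin{aligned}
\int_T^{2T}\Theta_r\,dt&\le4\,\frac{M(T)-M(T/2)}{M(r)}+\frac{M(T)-M(r)}{M(r)}\int_{T/2}^{2T}\|\dot y\|\,dt\\
&\le8\ln\frac{M(T)}{M(T/2)}+\eta(\lambda_{k-1}+\lambda_k).
\end{aligned}$$
Taking $p=p_k$, or letting $p\to\infty$ if $p_k=\infty$, proves (20).

It remains to sum the errors. If $p_k<p$, then
$$\ln M(2^k)-\ln M(2^{k-3p})>\ln(1+\eta)\ge\frac1{24K}.$$
The left side is nonnegative for every $k$, and its sum over $k\in\mathbb Z$ is at most $3p\ln n$. Thus at most $72Kp\ln n$ indices have $p_k<p$. Together with (3), this gives
$$\sum_k2^{-p_k/2}\sqrt{1+\iota_k}\le\sum_k\iota_k+72K\ln n\sum_{p\ge0}(p+1)2^{-p/2}\le CK\ln n.$$

Summing (20) over $k_0\le k\le k_1$ now yields
$$\frac12\sum_{k=k_0}^{k_1}\lambda_k\le2K+\frac14\lambda_{k_0-1}+CK^3\ln n.$$
Let $k_0\to-\infty$ and $k_1\to\infty$. Since $\lambda_{k_0-1}\to0$ and $o$ was arbitrary, the theorem follows. ∎

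When the weights are comparable, the contributions of the dimension and the network add instead of multiplying.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose all positive weights lie in $[a,\kappa a]$ for some $a>0$. Then
$$\max_i\ell_i\le C\big(K+\ln(n\kappa)\big)R.$$

*Proof.* Keep the notation of the preceding proof, and put $t_-=\eta/(n\kappa a)$ and $t_+=n^2/(\eta a)$.

Since $M'(0)\le n\kappa a$, we have $M(t_-)\le1+\eta$. Thus $p_k=\infty$ whenever $2^k\le t_-$. Summing (20) shows that these scales contribute at most $4K+4$.

If $\xi_o=0$, the Cauchy–Schwarz inequality along a path from $j$ to $o$ gives $\xi_j^2\le nQ(\xi)/a$. So the least eigenvalue of $L_o$ is at least $a/n^2$, and
$$M(t_+)\ge n(1-e^{-1/\eta})\ge\frac n{1+\eta}.$$
Let $P=\lceil2\log_2(K^2n)\rceil$, and let $k_+$ be the least index with $2^{k_+}\ge8^Pt_+$. For $k\ge k_+$ we have $p_k\ge P+\lfloor(k-k_+)/3\rfloor$. By (3), the last terms of (20) sum to at most $C$ over these $k$, and the logarithmic terms sum to at most $2$. These scales therefore contribute at most $4K+C+\lambda_{k_+-1}/2$.

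At most $C\ln(Kn\kappa)$ indices remain, including $k_+-1$. By (21) and (3), they contribute at most $C\ln(Kn\kappa)$. ∎

Feasibility can be replaced by the existence of an equilibrium. This covers inconsistent constraints and general local objectives.

**Corollary 1.** Let the graph be as in Theorem 1, and let the $f_i$ be proper, closed and convex, with $f_i(x_i(0))<\infty$. If $\xi$ is any equilibrium of (7), then Theorems 1 and 2 hold with $R=\max_j\|x_j(0)-\xi_j\|$.

*Proof.* Put $q_j=-(L\xi)_j\in\partial f_j(\xi_j)$. Then $x-\xi$ solves (7) for the functions $w\mapsto f_j(\xi_j+w)-f_j(\xi_j)-\langle q_j,w\rangle$. These satisfy Assumption 1 with $x^*=0$. ∎

**Remark 1.** Some dependence on $m$ is necessary, since quadratic gradient flows already have length ratio of order $\sqrt m$ [10]. We do not claim that the dependence on $m$ obtained here is optimal.

## V. A special case: CFPs involving linear inequalities

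For constraints $A_ix\le d_i$ and $x\in X_i$, the algorithm proposed in [1] is
$$\dot x_i=-(Lx)_i-\tau\big(A_i^\top(A_ix_i-d_i)^++x_i-P_{X_i}(x_i)\big).\tag{22}$$
Length estimates based on linear convergence depend on the conditioning of these constraints. The following one does not.

**Corollary 2.** If the CFP has a solution $x^*$ and the graph is fixed, undirected and connected, then every agent in (22) travels at most $(4K+CK^3\ln n)R$. The bound is independent of $\tau$, of the matrices $A_i$, and of the number of inequalities.

*Proof.* Apply Theorem 1 with $f_i(x)=\frac\tau2\big(\|(A_ix-d_i)^+\|^2+\|x\|_{X_i}^2\big)$. ∎

## VI. Examples

In the following examples, $X_i=\mathbb R^m$, $g_i\equiv0$, $x^*=0$ and $R=1$.

**Example 1 (the order $\ln n$ is optimal).** Take the path $1,2,\dots,n$ with unit weights, and let $m=1$ and $o=1$. Set $x_j(0)=(-1)^k$ for $100^k\le j<100^{k+1}$. Then $x_1(t)=\sum_j\mu_j(t)x_j(0)$.

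The eigenvalues of $L$ are $4\sin^2(\pi l/(2n))\ge4l^2/n^2$ for $0\le l<n$. Its normalized eigenvectors have entries of modulus at most $\sqrt{2/n}$. Hence
$$\mu_j(t)\le\frac1n+\frac2n\sum_{l\ge1}e^{-4l^2t/n^2}\le\frac1n+\frac1{\sqrt t}.$$
The vector $\varphi_j=j(j-1)$ satisfies $-L\varphi\le2\cdot\mathbf 1$, so $\sum_j\mu_j(t)j(j-1)\le2t$.

Let $k\ge0$ satisfy $100^{k+1}\le n$, and put $t_k=100^{2k+1}$. By these two estimates, $\mu(t_k)$ gives mass at most $0.11$ to $\{j<100^k\}$ and at most $0.04$ to $\{j\ge100^{k+1}\}$. Thus $(-1)^kx_1(t_k)\ge0.7$, and
$$\ell_1\ge1.4\big(\lfloor\log_{100}n\rfloor-1\big)\ge0.3\ln n-3.$$
The example embeds in every dimension. Together with Theorem 1, it shows that the worst-case value of $\max_i\ell_i/R$ is $\Theta(\ln n)$ for each fixed $m$.

**Example 2 (a balanced directed graph).** Let $\dot x_j=x_{j+1}-x_j$, with indices modulo $n$. Identify $\mathbb R^2$ with $\mathbb C$, put $\sigma=e^{2\pi\mathrm i/n}$, and take $x_j(0)=\sigma^j$. Then $x_j(t)=e^{(\sigma-1)t}\sigma^j$, so every agent travels
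$$\frac{|1-\sigma|}{1-\operatorname{Re}\sigma}=\frac1{\sin(\pi/n)}\ge\frac n\pi.$$

**Example 3 (a switching undirected graph).** Let $x_1(0)=0$ and $x_j(0)=(-1)^j$ for $j\ge2$. During $[j-2,j-1)$, activate only the edge $\{1,j\}$, with weight $\frac12\ln2$. This replaces $x_1$ by $\frac34x_1+\frac14(-1)^j$. By induction, $(-1)^jx_1\in[-\frac14,0]$ at the start of the interval, so agent $1$ moves at least $\frac14$. Hence $\ell_1\ge(n-1)/4$. Repeating the schedule periodically satisfies the balance and connectivity assumptions that [1] imposes on time-varying graphs.

## VII. Conclusions

For the continuous-time algorithm of [1] on fixed undirected graphs, the worst-case distance travelled by an agent is of order $R\ln n$ in each fixed dimension. This order is already reached by plain consensus on a path. Arbitrary convex constraints, weights and gains therefore change the worst case only by a factor depending on $m$. The optimal dependence on $m$, the exact order on directed graphs, and the discrete-time case are not settled here.
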